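# Learning particle swarming models from the fewest snapshots: optimality of regular simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial interaction kernel of a swarm of $N$ particles in $\mathbb R^d$ can be learned from noisy measurements of the forces on the particles. We ask how the particles should be arranged so that the fewest measurements are needed. For every $(N,d)\neq(3,1)$, we prove that the asymptotically optimal choice is to divide them as evenly as possible among the vertices of a regular simplex. For Gaussian process priors of Matérn type, we find the number of snapshots needed to reach a prescribed posterior variance, with its exact leading constant. We also show that every optimal design concentrates on such simplices, with an explicit law for the side length. For Sobolev classes, we find the exact asymptotic minimax risk over all sequential designs and all estimators. In both problems, $N$ and $d$ enter only through $t/N$, where $t$ is the number of edges of the $(d+1)$-partite Turán graph on $N$ vertices. Random configurations with a density need at least $t/(N-1)$ times as many snapshots, a factor linear in $N$. The proofs rest on a sharp Turán-type inequality for the isosceles triangles spanned by a point configuration.

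## 1 Introduction

Many models of flocking, milling and opinion formation assume that particles interact through their pairwise distances. For a configuration $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_N)$, write $\boldsymbol r_{ij}=\boldsymbol x_j-\boldsymbol x_i$ and $r_{ij}=|\boldsymbol r_{ij}|$. The interaction force with kernel $\phi$ is

$$
[\mathbf f_\phi(\boldsymbol X)]_i=\frac1N\sum_{j=1}^N\phi(r_{ij})\,\boldsymbol r_{ij}.
$$

It is the velocity in a first-order system. In a second-order system with known masses and friction, it is determined by the acceleration. In either case, $M$ snapshots provide the data

$$
\boldsymbol Z_m=\mathbf f_\phi(\boldsymbol X_m)+\boldsymbol e_m,\qquad \boldsymbol e_m\overset{\text{i.i.d.}}\sim\mathcal N(0,\sigma^2I_{dN}),\qquad m=1,\dots,M. \tag{1}
$$

Feng, Kulick, Ren and Tang (2021) place a Gaussian process (GP) prior on $\phi$ and obtain a posterior variance in closed form. They name the planning of data acquisition as a use for this variance. Their analysis concerns random initial conditions, and they note that the contribution of $N$ to the effective sample size is unclear. This suggests a question: *if the particles can be placed at will, which swarm should be observed?*

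Two effects compete. A generic configuration probes $\binom N2$ distances at once, but each contributes little to the force. A configuration with repeated distances gives a stronger signal at fewer distances. Lattices, rings and nested clusters are all candidates, as are configurations whose distances are only nearly equal.

### 1.1 Summary of the main results

Divide the $N$ particles into $\min(N,d+1)$ groups whose sizes differ by at most one. Let $t$ be the number of pairs lying in different groups, and put

$$
\Gamma=\frac tN .
$$

If $d+1$ divides $N$, then $\Gamma=\frac{dN}{2(d+1)}$. Placing the groups at the vertices of a regular simplex gives what we call a *simplex formation*. For large swarms this means two groups on a line, an equilateral triangle in the plane, and a regular tetrahedron in space.

For $(N,d)\ne(3,1)$ we prove the following.

- **Sample complexity (Theorem 9).** Take a Matérn prior of smoothness $\nu$. The least number of snapshots that makes the posterior variance at most $\varepsilon v(r)$ on $[a,b]$ is asymptotic to
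$$
\frac{\sigma^2C}{\Gamma}\int_a^b\big(\varepsilon v(r)\big)^{-1-\frac1{2\nu}}\,\frac{dr}{r^2},
$$
where $C$ is an explicit constant of the prior. Simplex formations attain this value, and every design that attains it concentrates on them.
- **The cost of random sampling (Theorem 9).** For random configurations with a density, the corresponding lower bound has $(N-1)/N$ in place of $\Gamma$.
- **Minimax risk (Theorem 10).** Without any prior, the exact minimax constant over all sequential experiments is Pinsker's constant at sample size $\Gamma M$.

### 1.2 Literature review and the novelty of this work

**Learning interaction kernels.** Least squares methods were developed by Bongini et al. (2017) and Lu et al. (2019), and the GP method by Feng et al. (2021). The closest optimality result is due to Wang, Seroussi and Lu (2023). They determine the minimax rate in $M$, up to constants, for model (1) with a given exchangeable distribution of configurations. Information-based data selection has been proposed for interacting diffusions (Wang et al., 2026) and interatomic potentials (Kurniawan et al., 2026). To our knowledge, neither the optimal configurations for (1) nor the resulting constants were known.

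**Exact constants and design.** In scalar regression, exact minimax constants go back to Pinsker (1980) and Nussbaum (1985). See Efromovich (1996) for sequential and design aspects. We use Pinsker's least favorable Gaussian prior and the equivalent-kernel idea of Silverman (1984). Bounding all designs through one function of a single design point is the principle of Kiefer and Wolfowitz (1960). Here a design point is an entire configuration, and maximizing that function is the main difficulty.

**Extremal geometry.** Regular simplices maximize variance at a given diameter and minimize certain interaction energies (Lim and McCann, 2019). Clemen, Dumitrescu and Liu (2025) use Turán theory to count the regular simplices spanned by distinct points. Our inequality (Theorem 8) concerns a different quantity. It counts isosceles triangles of all sizes with a weight depending on the apex angle, allows repeated points, and is exact at finite $N$. Its proof uses the induction of Turán (1941) and the classical counting tools listed in Appendix B.

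### 1.3 Outline of the paper

Section 2 constructs the designs. Section 3 proves their optimality, and Section 4 evaluates the gain for several system sizes. Appendix A proves the geometric inequality.

### 1.4 Notation and preliminaries

**Notation.** We fix $N\ge2$, $d\ge1$, $\sigma>0$ and $0<a<b<R$. Norms on $\mathbb R^{dN}$ are Euclidean, without normalization. Forces are translation invariant, so we work in the compact set $\mathcal X$ of configurations with centroid $0$ and diameter at most $R$. Particles may coincide. The inverse Fourier transform of $\lambda$ is $\frac1{2\pi}\int e^{ix\xi}\lambda(\xi)\,d\xi$.

A design is *sequential* if each $\boldsymbol X_m$ may depend on the earlier data and on independent randomization.

**Assumption 1.** The prior is a centered stationary GP whose covariance $K$ is the inverse Fourier transform of an even, continuous, positive function $S$. For some $\nu,c>0$ and $\beta=2\nu+1$, we have $|\xi|^\beta S(\xi)\to c$ as $|\xi|\to\infty$.

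Every Matérn prior satisfies this assumption.

**Preliminaries on GPs.** Let $\mathcal H_K$ be the reproducing kernel Hilbert space on $[0,R]$. For any spectral density $S$, the restriction of a function $g$ on $\mathbb R$ satisfies

$$
\|g\|_{\mathcal H_K}^2\le\frac1{2\pi}\int\frac{|\hat g|^2}{S},\qquad\text{with }0/0=0. \tag{2}
$$

Let $V(r)$ be the posterior variance of $\phi(r)$. It depends only on $\boldsymbol X_1,\dots,\boldsymbol X_M$. The same formula holds for sequential designs, because the selection rules contribute no factor involving $\phi$ to the likelihood.

**Lemma 2.** *For any centered GP prior with continuous covariance $K$,*

$$
V(r)=\sup_{g\in\mathcal H_K}\Big\{2g(r)-\|g\|^2_{\mathcal H_K}-\sigma^{-2}\sum_{m}|\mathbf f_g(\boldsymbol X_m)|^2\Big\}.
$$

*Proof.* Let $Ag=(\mathbf f_g(\boldsymbol X_m))_m$ and $K_r=K(r,\cdot)$. Gaussian conditioning and the Woodbury identity give $V(r)=\langle K_r,(I+\sigma^{-2}A^*A)^{-1}K_r\rangle_{\mathcal H_K}$. This is the maximum of the displayed quadratic. ∎

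## 2 Designs based on simplex formations

**Definition 3.** A *simplex formation of side $r>0$* is a configuration that occupies $\min(N,d+1)$ points at mutual distance $r$, with multiplicities differing by at most one.

**Lemma 4.** *If $\boldsymbol X\in\mathcal X$ is a simplex formation of side $r$, then $\mathbf f_\phi(\boldsymbol X)=-\phi(r)\boldsymbol X$ and $|\boldsymbol X|^2=\Gamma r^2$. Hence, given $\phi$,*

$$
y=-\langle\boldsymbol Z,\boldsymbol X\rangle/|\boldsymbol X|^2\sim\mathcal N\big(\phi(r),\,\sigma^2/(\Gamma r^2)\big).
$$

*Proof.* Every nonzero $r_{ij}$ equals $r$, and $\frac1N\sum_j\boldsymbol r_{ij}=-\boldsymbol x_i$. Also $|\boldsymbol X|^2=\frac1N\sum_{i<j}r_{ij}^2=tr^2/N$. ∎

Fix a continuous function $v>0$ on $[a,b]$. We call a list of configurations *$\varepsilon$-accurate* if $V(r)\le\varepsilon v(r)$ for all $r\in[a,b]$. Let $u_*$ be the inverse Fourier transform of $\lambda_*(\xi)=(1+|\xi|^\beta)^{-1}$, and set

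$$
\omega=u_*(0)=\frac1{\beta\sin(\pi/\beta)},\qquad \omega_2=\|u_*\|_2^2 .
$$

Define a bandwidth $h$, an information density $J_\varepsilon$ and a total $W_\varepsilon$ by

$$
c\,\omega\,h(r)^{2\nu}=\varepsilon v(r),\qquad
J_\varepsilon(r)=\frac1{c\,h(r)^\beta}=c^{\frac1{2\nu}}\Big(\frac{\omega}{\varepsilon v(r)}\Big)^{1+\frac1{2\nu}},\qquad
W_\varepsilon=\sigma^2\int_a^b\frac{J_\varepsilon(r)}{r^2}\,dr .
$$

**Proposition 5.** *Suppose Assumption 1 holds. Fix $\zeta>0$ and $0<a'<a<b<b'<R$. Extend $v$ to a continuous positive function on $[a',b']$, and let $W'_\varepsilon$ be the corresponding total. Split $[a',b']$ into $M=\lceil(1+\zeta)W_\varepsilon'/\Gamma\rceil$ intervals $D_m$ on which $J_\varepsilon(r)/r^2$ has equal integrals. Let $\boldsymbol X_m$ be a simplex formation of side $r_m\in D_m$. For small $\varepsilon$, this design is $\varepsilon$-accurate.*

*Proof.* The posterior variance is at most the mean square error, under the prior, of any estimator. We construct a linear one. The functional

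$$
\mathcal E(\lambda)=\frac1{2\pi}\int\Big[\frac{(1-\lambda)^2}{|\xi|^{\beta}}+\frac{\lambda^2}{1+\zeta}\Big]d\xi
$$

has the value $\omega-\zeta\omega_2/(1+\zeta)$ at $\lambda_*$. Using smooth cutoffs, choose an even $\lambda\in C_c^\infty$ with $\lambda=1$ near $0$ and $\mathcal E(\lambda)<\omega$. Let $u$ be its inverse Fourier transform.

For $r\in[a,b]$, put $h=h(r)$ and $U(x)=h^{-1}u(x/h)$. Estimate $\phi(r)$ by $\sum_mw_my_m$, where $w_m=\int_{D_m}U(r-x)\,dx$ and $y_m$ is as in Lemma 4. The following estimates are uniform in $r$.

*Noise.* By the choice of $D_m$, the noise variance of $y_m$ is at most $(1+o(1))/[(1+\zeta)J_\varepsilon(r_m)|D_m|]$. Since $w_m^2\le|D_m|\int_{D_m}U(r-x)^2dx$, the noise contributes at most

$$
\frac{(1+o(1))\|u\|_2^2}{(1+\zeta)\,hJ_\varepsilon(r)}=(1+o(1))\,ch^{2\nu}\,\frac{\|u\|_2^2}{1+\zeta}.
$$

*Smoothing.* Regard $\phi$ as a stationary process on $\mathbb R$. Since $\lambda=1$ near $0$,

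$$
\mathbb E|\phi(r)-U*\phi(r)|^2=\frac1{2\pi}\int(1-\lambda(h\xi))^2S(\xi)\,d\xi=(1+o(1))\,\frac{ch^{2\nu}}{2\pi}\int\frac{(1-\lambda)^2}{|\xi|^\beta}\,d\xi .
$$

*Discretization.* Choose $\nu/\beta<\alpha<\min(\nu,1)$. Then $\mathbb E|\phi(x)-\phi(x')|^2\le C|x-x'|^{2\alpha}$, and $|D_m|=O(h^\beta)$. As $u$ decays rapidly, the root mean square of $U*\phi(r)-\sum_mw_m\phi(r_m)$ is $O(h^{\alpha\beta})=o(h^\nu)$.

Altogether, $V(r)\le ch^{2\nu}(\mathcal E(\lambda)+o(1))<\varepsilon v(r)$. ∎

**Remark 1.** Exact coincidence of particles is unnecessary. Moving every particle by at most $\varrho$ changes each force by $O(\varrho^\alpha)$ in root mean square under the prior, and $\sum_m|w_m|\le\|u\|_1$. The same estimator therefore works whenever $\varrho^\alpha=o(\sqrt\varepsilon)$. For $\nu>1$ one may take $\alpha=1$.

## 3 Optimality analysis

### 3.1 The information in a configuration

A sharply localized perturbation of $\phi$ affects two pairs together only if their distances are nearly equal. This leads to the following quantity.

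**Definition 6.** Let $\psi(\theta)=\max\{\cos\theta,-\frac29\cos\theta\}\ge0$, and let $\theta_{jil}$ be the angle between $\boldsymbol r_{ij}$ and $\boldsymbol r_{il}$. For a function $\chi$, put

$$
\mathcal I_\chi(\boldsymbol X)=\frac1{N^2}\sum_i\ \sum_{j,l:\ r_{ij}=r_{il}>0}\chi(r_{ij})\,\psi(\theta_{jil}).
$$

The inner sum runs over ordered pairs and includes $j=l$. We write $\mathcal I$ when $\chi\equiv1$.

A *cutoff* is a continuous function $0\le\chi\le1$ that vanishes outside $(a,b)$.

**Lemma 7.** *Let $\lambda\ge0$ be even, bounded, integrable and nonincreasing on $[0,\infty)$, with inverse Fourier transform $u\neq0$. Let $\eta>0$ be continuous on $[a,b]$. Let $\gamma$ be continuous on $[a,b]\times[0,R]$ with $\gamma(r,r)=1/r$. For $h_0>0$, $h(r)=h_0\eta(r)$ and a cutoff $\chi$, define*

$$
\varphi_r(x)=\frac{\gamma(r,x)}{\|u\|_2\sqrt{h(r)}}\;u\Big(\frac{x-r}{h(r)}\Big),\qquad
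\Psi_{h_0}(\boldsymbol X)=\int_a^b\chi(r)\,|\mathbf f_{\varphi_r}(\boldsymbol X)|^2\,dr .
$$

*The functions $\Psi_{h_0}$ are uniformly bounded on $\mathcal X$. If $h_0\to0$ and $\boldsymbol X^{(h_0)}\to\boldsymbol X$ along a sequence, then*

$$
\limsup\Psi_{h_0}(\boldsymbol X^{(h_0)})\le\mathcal I_\chi(\boldsymbol X).
$$

*Proof.* Since $\lambda$ is integrable and has bounded variation, $|u(x)|\le C/(1+|x|)$. The function $\lambda^2$ is a positive mixture of indicators of symmetric intervals. Hence $\kappa=u*u/\|u\|_2^2$ is an average of functions $\sin(\tau x)/(\tau x)$. Their minimum is $-0.2172\ldots$, so

$$
-\tfrac29\le\kappa\le1. \tag{3}
$$

For $x\in[0,R]$, let $w_x(r)=\sqrt{\chi(r)}\,x\,\varphi_r(x)$, extended by zero to $r\in\mathbb R$. Expanding the square gives

$$
\Psi_{h_0}(\boldsymbol X)=\frac1{N^2}\sum_i\ \sum_{j,l:\ r_{ij},r_{il}>0}\langle w_{r_{ij}},w_{r_{il}}\rangle_{L^2}\cos\theta_{jil}. \tag{4}
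$$

The rescaled function $z\mapsto\sqrt{h_0}\,w_x(x-h_0z)$ is bounded by $C/(1+|z|)$. This proves uniform boundedness.

If $h_0\to0$ and $x\to x_0$, the rescaled function converges pointwise, and therefore in $L^2$, to

$$
\sqrt{\chi(x_0)/\eta(x_0)}\;u\big(z/\eta(x_0)\big)/\|u\|_2 .
$$

The limit is read as zero when $\chi(x_0)=0$. Consequently $\langle w_x,w_{x'}\rangle\to0$ if $x$ and $x'$ have different limits, or if $\chi$ vanishes at either limit. If they have a common limit $x_0$ with $\chi(x_0)>0$, then

$$
\langle w_x,w_{x'}\rangle=\chi(x_0)\,\kappa\Big(\frac{x-x'}{h_0\eta(x_0)}\Big)+o(1).
$$

In this last case the corresponding angle in (4) converges. By (3), $\kappa\cos\theta\le\psi(\theta)$, and the result follows. ∎

### 3.2 A Turán-type inequality

**Theorem 8.** *If $(N,d)\ne(3,1)$, every configuration of $N$ particles in $\mathbb R^d$ satisfies*

$$
\mathcal I(\boldsymbol X)\le\Gamma .
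$$

*Equality holds if and only if $\boldsymbol X$ is a simplex formation.*

The proof is given in Appendix A. Together with Lemma 7 and the compactness of $\mathcal X$, the theorem gives

$$
\limsup_{h_0\to0}\ \sup_{\mathcal X}\Psi_{h_0}\le\Gamma. \tag{5}
$$

### 3.3 Sharp sample complexity for the posterior variance

Let $q$ be the probability density on $[a,b]$ proportional to $r^{-2}v(r)^{-1-1/(2\nu)}$.

**Theorem 9.** *Suppose Assumption 1 holds and $(N,d)\neq(3,1)$. As $\varepsilon\to0$, the following statements hold.*

1. *The least length $M_\varepsilon$ of an $\varepsilon$-accurate list satisfies $M_\varepsilon\sim W_\varepsilon/\Gamma$.*
2. *Consider $\varepsilon$-accurate lists of length $(1+o(1))M_\varepsilon$. Every weak limit point of their empirical measures is carried by simplex formations, and under it the side length has density $q$.*
3. *Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ have empirical measures converging to a law under which the $\binom N2$ distances are almost surely distinct. If the first $M(\varepsilon)$ configurations are $\varepsilon$-accurate, then*
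$$
\liminf\frac{M(\varepsilon)}{M_\varepsilon}\ge\frac{t}{N-1}.
$$

The hypothesis of part 3 holds almost surely for i.i.d. configurations with a density. The lower bound in part 1 holds for every list, so it covers every active learning rule and every stopping rule.

*Proof.* Proposition 5 gives $\limsup M_\varepsilon/W_\varepsilon\le1/\Gamma$, on letting $\zeta\to0$, $a'\to a$ and $b'\to b$.

Now take any $\varepsilon$-accurate list, of length $M$. For $r\in[a,b]$ and $h=h(r)$, we use in Lemma 2 the test function

$$
g(x)=ch^{2\nu}u_*\big((x-r)/h\big).
$$

Then $g(r)=c\,\omega h^{2\nu}=\varepsilon v(r)$. Since $1/S(\xi)\le C(1+|\xi|^\beta)$, inequality (2) and dominated convergence give, uniformly in $r$,

$$
\|g\|_{\mathcal H_K}^2\le\frac{ch^{2\nu}}{2\pi}\int\lambda_*(\xi)^2\frac{ch^\beta}{S(\xi/h)}\,d\xi=ch^{2\nu}\big(\omega-\omega_2+o(1)\big).
$$

Lemma 2 and the bound $V(r)\le c\,\omega h^{2\nu}$ now imply

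$$
\sum_m|\mathbf f_g(\boldsymbol X_m)|^2\ge\sigma^2ch^{2\nu}(\omega_2-o(1)).
$$

In Lemma 7, take $\lambda=\lambda_*$, $\eta=v^{1/(2\nu)}$, $h_0=(\varepsilon/(c\omega))^{1/(2\nu)}$ and $\gamma(r,x)=1/r$. Then $g=ch^{2\nu}\sqrt{\omega_2h}\;r\varphi_r$, so

$$
\sum_m|\mathbf f_{\varphi_r}(\boldsymbol X_m)|^2\ge(1-o(1))\,\sigma^2J_\varepsilon(r)/r^2 .
$$

Integrating against a cutoff gives

$$
\frac1M\sum_m\Psi_{h_0}(\boldsymbol X_m)\ge(1-o(1))\frac{W_\varepsilon}M\int\chi q .
$$

In particular, $W_\varepsilon/M$ is bounded. Pass to a subsequence along which $W_\varepsilon/M\to\Gamma'$ and the empirical measures converge to some $\Pi$. Skorokhod's representation, the reverse Fatou lemma and Lemma 7 yield

$$
\Gamma'\int\chi q\le\int\mathcal I_\chi\,d\Pi\qquad\text{for every cutoff }\chi. \tag{6}
$$

Letting $\chi\uparrow\mathbf 1_{(a,b)}$ and using Theorem 8, we obtain $\Gamma'\le\int\mathcal I\,d\Pi\le\Gamma$. This proves part 1.

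In part 2 we have $\Gamma'=\Gamma$, so the equality case of Theorem 8 shows that $\Pi$ is carried by simplex formations. On a formation of side $r$ we have $\mathcal I_\chi=\Gamma\chi(r)$. By (6), the law of the side length dominates $q(r)\,dr$. Both are probability measures, so they are equal.

In part 3, only the terms $j=l$ contribute to $\mathcal I$, for $\Pi$-almost every configuration. Hence $\Gamma'\le(N-1)/N$. ∎

### 3.4 Exact minimax risk

The same geometry is optimal when no prior is assumed. For an integer $s\ge1$ and $\Lambda>0$, let $\Theta$ be the set of continuous kernels whose force profile $G(r)=r\phi(r)$ lies in $H^s(a,b)$ and satisfies $\int_a^b(G^{(s)})^2\le\Lambda$. Define

$$
\mathcal R_M=\inf\ \sup_{\phi\in\Theta}\ \mathbb E_\phi\int_a^b r^2\big(\hat\phi(r)-\phi(r)\big)^2dr ,
$$

where the infimum is over all sequential designs of length $M$ and all estimators.

**Theorem 10.** *If $(N,d)\ne(3,1)$, then as $M\to\infty$,*

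$$
\mathcal R_M\sim\big((2s+1)\Lambda\big)^{\frac1{2s+1}}\left(\frac{s}{\pi(s+1)}\cdot\frac{\sigma^2(b-a)^2}{\Gamma M}\right)^{\frac{2s}{2s+1}} .
$$

*Simplex formations with equally spaced side lengths attain this value.*

*Proof.* By Lemma 4, these formations give equally spaced observations of $G$ with noise variance $\sigma^2/\Gamma$. The upper bound is then Nussbaum's theorem (Theorem 15), rescaled to $[a,b]$.

For the lower bound, fix $\zeta\in(0,1)$. Put $\ell=b-a$ and

$$
J=\frac{\Gamma M}{\sigma^2\ell},\qquad
\lambda(\xi)=\big(1-\max(|\xi|,\zeta)^s\big)_+,\qquad
h^{2s+1}=\frac{\ell s}{\pi(s+1)(2s+1)(1-\zeta)\Lambda J}.
$$

Let $u$ be the inverse Fourier transform of $\lambda$. Let $G$ be the centered stationary GP with spectral density $J^{-1}\lambda(h\xi)/(1-\lambda(h\xi))$, and use the prior $\phi(x)=G(x)/\max(x,a)$.

*The Bayes risk.* Rescaling $g$ in Lemma 2 gives the same formula for $r^2V(r)$, with $2rg(r)$ in place of $2g(r)$. Take

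$$
g(x)=\frac{u((x-r)/h)}{Jh\,\max(x,a)} .
$$

Then $rg(r)=u(0)/(Jh)$. Applying (2) to the process $G$ gives $\|g\|_{\mathcal H_K}^2\le(u(0)-\|u\|_2^2)/(Jh)$. Moreover, $g=\|u\|_2\,\varphi_r/(J\sqrt h)$ in the notation of Lemma 7, with $\eta=1$ and $\gamma(r,x)=1/\max(x,a)$. By (5), uniformly over all lists of $M$ configurations,

$$
Jh\int\chi(r)\,r^2V(r)\,dr\ge\big(u(0)+\|u\|_2^2\big)\int\chi-\ell\,\|u\|_2^2-o(1).
$$

Since $\chi$ is arbitrary, the Bayes risk of every sequential design is at least $(1-o(1))\,\ell u(0)/(Jh)$.

*Restriction to $\Theta$.* We can write $G(x)=(Jh)^{-1/2}G_0(x/h)$ for a fixed smooth ergodic stationary GP $G_0$. Thus $Jh\int_a^bG^2$ and $\int_a^b(G^{(s)})^2$ converge in probability to their means, which do not depend on $M$. The second mean is at most

$$
\frac{\ell}{\pi Jh^{2s+1}}\int_0^1\xi^s(1-\xi^s)\,d\xi=(1-\zeta)\Lambda .
$$

Hence, for some constant $C$, the event that $\phi\in\Theta$ and $\int_a^bG^2\le C/(Jh)$ has probability tending to one.

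Project any estimator of $G$ onto this $L^2$ ball. On the event, the loss does not increase. Off the event, the expected loss of the projection is $o(1/(Jh))$, because $Jh\int_a^b G^2$ has a bounded second moment. It follows that $\mathcal R_M\ge(1-o(1))\,\ell u(0)/(Jh)$. Substitute the values of $J$ and $h$, and let $\zeta\to0$, so that $u(0)\to s/(\pi(s+1))$. ∎

**Discussions**

- *The optimality is a nonparametric effect.* For $d=1$ and a force profile equal to one at all the distances involved, $N$ distinct particles give $|\mathbf f_\phi|^2=(N^2-1)/(3N)$. This exceeds $\Gamma$ for $N\ge3$. The theorems therefore do not follow from an ordering of information operators.
- *Obtuse angles matter.* Nearly equal distances can make $\kappa$ negative, and then opposing forces reinforce each other. If $2/9$ were replaced by $1$ in $\psi$, three equal and equally spaced groups on a line would give $8N/27>N/4$. The monotonicity of the filter $\lambda$ rules this out.
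- *The excluded case.* For $(N,d)=(3,1)$, the maximum of $\mathcal I$ is $\frac{29}{27}\Gamma$, attained by an equally spaced triple. In this case our proofs determine $M_\varepsilon$ only within the factor $29/27$.
- *Trajectories.* The variance formula of Feng et al. (2021) for $M$ trajectories observed at $L$ times is $V$ for a list of $ML$ configurations, so the lower bounds in Theorem 9 apply to it. By Lemma 4, first-order dynamics preserve simplex formations, with $\dot r=-r\phi(r)$. For $L>1$ the dynamics constrain the side lengths, and we do not claim that the density $q$ can always be realized.

## 4 Examples

The table evaluates Theorem 9 for three system sizes used by Feng et al. (2021) and for one larger swarm. The last column is the proved asymptotic lower bound on the ratio between the numbers of random and optimal snapshots needed. No simulation is involved.

| System | $d$ | $N$ | Optimal groups | $t$ | $t/(N-1)$ |
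|---|---|---|---|---|---|
| Opinion dynamics | 1 | 10 | 5, 5 | 25 | 2.78 |
| Fish milling | 2 | 10 | 4, 3, 3 | 33 | 3.67 |
| Fish milling | 2 | 30 | 10, 10, 10 | 300 | 10.3 |
| Spatial swarm | 3 | 1000 | 250 each | 375000 | 375 |

For a credible band of constant width for $\phi$, we take $v\equiv1$. The optimal side lengths then have density proportional to $r^{-2}$. Their reciprocals are equally spaced, whatever the smoothness of the prior.

## 5 Conclusion

Apart from three particles on a line, the most informative swarm for nonparametric kernel learning is a balanced regular simplex, and its value is the Turán number divided by $N$. Adaptive choices of configuration cannot improve the leading constant. It remains open which designs are optimal when the particles must stay a fixed distance apart, or when each experiment is a trajectory of fixed duration.

## Appendix A. Detailed proof of Theorem 8

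Put $k=d+1$. A *site* is a point occupied by at least one particle. Pairs and triples refer to particles unless stated otherwise.

Let $\mu_p(n)$ be the least number of pairs within classes when $n$ objects are divided into $p$ possibly empty classes. The minimum is attained exactly by balanced partitions. Write $\mu=\mu_k$, so that $t=\binom N2-\mu(N)$. With $\rho$ the remainder of $N$ modulo $k$,

$$
\mu(n+1)-\mu(n)=\lfloor n/k\rfloor,\qquad \mu(n+k)=\mu(n)+n,\qquad 2k\mu(N)=N^2-kN+\rho(k-\rho). \tag{7}
$$

A triple is *equilateral* if its three distances are equal and positive. It is *isosceles* if exactly two are equal, where the base may have length zero. Its *defect* is

$$
\delta=\begin{cases}0&\text{if it is equilateral},\\ 3-2\psi(\theta)&\text{if it is isosceles with apex angle }\theta,\\ 3&\text{otherwise.}\end{cases}
$$

For legs $\ell$ and base $e$, we have $\delta=1+e^2/\ell^2$ if $e^2\le2\ell^2$, and $\delta>5/2$ otherwise. Call an isosceles triple *thin* if $e<\ell$. Call a triple *bad* if it is neither equilateral nor thin. Thin triples have $\delta\ge1$, and bad triples have $\delta>2$.

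Let $P$ be the number of coincident pairs. In $N^2\mathcal I$, the terms $j=l$ contribute $2\binom N2-2P$, and each triple contributes $3-\delta$. Therefore

$$
N^2\mathcal I=N\binom N2-T,\qquad T=2P+\sum_{\text{triples}}\delta .
$$

We must prove that

$$
T\ge N\mu(N), \tag{8}
$$

with equality exactly for simplex formations. We need two lemmas. The first is the known affine independence of ultrametric sets (Lemin, 1985).

**Lemma 11.** *Any $k+1$ distinct points in $\mathbb R^d$ contain a bad triple.*

*Proof.* Suppose not. Then the two longest sides of every triangle are equal, so $|x-y|^2\le\tau$ is an equivalence relation for each $\tau>0$. Take $(c_i)\ne0$ with $\sum c_i=0$ and $\sum c_ix_i=0$. Then

$$
0=-\sum_{i,j}c_ic_j|x_i-x_j|^2=\int_0^\infty\sum_{i,j}c_ic_j\mathbf 1\{|x_i-x_j|^2\le\tau\}\,d\tau .
$$

The integrand is a sum of squares, and it equals $\sum c_i^2>0$ for small $\tau$. This is a contradiction. ∎

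**Lemma 12.** *Let $d\ge2$. Suppose the sites contain the vertex set of a regular $d$-simplex, and let $\mathcal K$ be one with the smallest side. For every site $y\notin\mathcal K$ and every site $z$,*

$$
A(y):=\sum_{\{x,x'\}\subset\mathcal K}\delta(x,x',y)>k+1,\qquad Q(y,z):=\sum_{x\in\mathcal K}\delta(x,y,z)\ge3 .
$$

*Proof.* Normalize $\mathcal K$ to have side $1$ and center $0$. Its circumradius and height satisfy $R_0^2=\frac d{2(d+1)}$ and $H^2=\frac{d+1}{2d}$.

The set $\mathcal D=\{x\in\mathcal K:|x-y|\ne1\}$ is nonempty, since $R_0<1$. If $\mathcal D=\{x\}$, then $y$ is the reflection of $x$ in the opposite facet, and $|x-y|^2=4H^2>2$. In that case

$$
\delta(x,x',y)>5/2\qquad\text{for all }x'\in\mathcal K\setminus\{x\}. \tag{9}
$$

*The bound on $A$.* If $|\mathcal D|=1$, then (9) gives $A>\frac52(k-1)>k+1$. If $|\mathcal D|\ge2$, at least $2k-3$ of the triples in $A$ are not equilateral. One of them is bad by Lemma 11, so $A>2k-2\ge k+1$.

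*The bound on $Q$.* If $z=y$, then $Q=k\ge3$.

If $z\in\mathcal K$, the term $x=z$ equals $1$. When $|y-z|\ne1$, every other term is at least $1$. When $|y-z|=1$, the terms with $x\in\mathcal D$ sum to at least $2$, by (9) if $|\mathcal D|=1$. In both cases $Q\ge3$.

Now let $z\notin\mathcal K$ and $\ell=|y-z|>0$. Let $\mathcal B$ be the set of $x\in\mathcal K$ for which $(x,y,z)$ is not equilateral. It is nonempty, because $\mathcal K$ does not lie in the bisector hyperplane of $y$ and $z$. If $|\mathcal B|\ge3$, we are done.

Suppose $\mathcal B=\{x_1\}$. Then $y$ and $z$ lie on the altitude through $x_1$, at heights $\pm\ell/2$ over the opposite facet. That facet has squared circumradius $\frac{d-1}{2d}$, which gives $\ell^2=\frac{2(d-1)}{3d}$. The collinear triple $(x_1,y,z)$ has defect $3$ unless it is equally spaced, that is, unless $H=3\ell/2$. This equation forces $d=2$ and $\ell^2=1/3$. But then $y$, $z$ and a vertex form an equilateral triangle smaller than $\mathcal K$, which is excluded.

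Suppose $\mathcal B=\{x_1,x_2\}$. We may assume that both triples are thin. The segment $yz$ cannot be the base of both, again because $\mathcal K$ does not lie in the bisector. After relabeling,

$$
|x_2-z|=\ell>|x_2-y| .
$$

Thus $z$ is at distance $\ell$ from all vertices other than $x_1$, and so $z=\tau x_1$ for some real $\tau$. Using $\langle x_1,x_2\rangle=-R_0^2/d$, we find

$$
\ell^2=R_0^2(\tau^2+2\tau/d+1),\qquad |z-x_1|^2=\ell^2-\tau. \tag{10}
$$

There are three possible shapes for the thin triple $(x_1,y,z)$.

- **$|x_1-y|=|x_1-z|>\ell$.** Then $\tau<0$. The bisector of $y,z$ is the hyperplane of the facet opposite $x_2$, and it separates $z$ from $x_2$. The barycentric coordinate $(1-\tau)/k$ of $z$ at $x_2$ is therefore negative, a contradiction.
- **$|x_1-y|=\ell>|x_1-z|$.** Then $\tau>0$, and symmetrically $y=\tau'x_2$ with $\tau'>0$. The first equation of (10) gives $\tau'=\tau$, so $\ell=\tau$. That equation becomes a quadratic whose only positive root is $\tau=1$. Hence $z=x_1$, a contradiction.
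- **$|x_1-z|=\ell>|x_1-y|$.** Then $\tau=0$ and $\ell^2=R_0^2<1/2$. Since $|x_1-y|+|x_2-y|\ge1$,
$$
Q=2+\frac{|x_1-y|^2+|x_2-y|^2}{\ell^2}>3 .
$$

This completes the proof. ∎

*Proof of Theorem 8.*

**Step 1: at most $k$ sites.** The defect of a triple is at least the number of coincident pairs in it. Hence

$$
T\ge2P+(N-2)P=NP\ge N\mu(N).
$$

Equality holds exactly when the partition into $k$ classes is balanced and any three sites are equilateral. These are the simplex formations.

It remains to prove that (8) is strict when there are more than $k$ sites. We assume this from now on.

**Step 2: $d=1$.** Here $N\ge4$. Let $e_2,e_3$ be the elementary symmetric polynomials of the multiplicities $n_x$. Then

$$
N^2\mathcal I\le\sum_xn_x^2(N-n_x)+\tfrac49e_3=Ne_2-\tfrac{23}9e_3=:\Phi .
$$

We show that $\Phi<N\lfloor N^2/4\rfloor=Nt$. Merging multiplicities $n,n'$ changes $\Phi$ by $nn'[\frac{23}9(N-n-n')-N]$, which is positive if $n+n'\le N/2$. With two sites, $\Phi\le Nt$. So it suffices to treat three sites with multiplicities other than $(1,1,N-2)$.

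Schur's inequality $4Ne_2\le N^3+9e_3$ gives $\Phi\le N^3/4-\frac{11}{36}e_3$. This settles even $N$. For odd $N\ge7$, we have $e_3\ge2(N-3)>9N/11$, so $\Phi<(N^3-N)/4$. For $N=5$, the multiplicities are $(1,2,2)$, and $\Phi=268/9<30$.

In the remaining steps $d\ge2$. We use induction on $N$, so that (8) holds for all smaller configurations.

**Step 3: the sites contain a regular $d$-simplex.** Take $\mathcal K$ as in Lemma 12, and remove one particle from each of its vertices. Let $Y$ consist of the remaining $n=N-k$ particles. Suppose $n_0$ of them lie at vertices of $\mathcal K$. Then $n_0<n$.

A particle of $Y$ at a vertex contributes $2+(k-1)=k+1$ to $T$ through its pairs and triples with the removed particles alone. Any other particle $y$ of $Y$ contributes $A(y)>k+1$.

For a pair in $Y$, the sum $Q$ equals $2$ if the particles lie at different vertices, and $k+2$ if they lie at the same vertex. Otherwise $Q\ge3$. Summing over the pairs in $Y$,

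$$
\sum Q\ge2\binom n2+k\mu(n_0)+\binom n2-\binom{n_0}2\ge2\binom n2+k\mu(n).
$$

The last step uses (7) and $k\lfloor j/k\rfloor\le j$. By induction,

$$
T>n\mu(n)+(k+1)n+n(n-1)+k\mu(n)=N\big(\mu(n)+n\big)=N\mu(N).
$$

**Step 4: no regular $d$-simplex, by counting.** Let $E$ and $B$ be the numbers of equilateral and bad triples. Lemma 11 gives $B\ge1$, and so

$$
T>\binom N3-E+B+2P. \tag{11}
$$

Fix a particle $i$ and $r>0$. Consider the $D$ particles at distance $r$ from $i$, and join two of them if they are at distance $r$ from each other. This graph has no clique of size $k-1$. If it has $e$ edges and $\bar e$ nonedges, Turán's theorem gives $(k-2)e\le(k-3)D^2/2$. Equivalently, $e\le(k-3)(\bar e+D/2)$.

Each nonedge is an isosceles triple with apex $i$. Summing over $i$ and $r$ gives

$$
3E\le(k-3)\left[\binom N3-E+\binom N2\right].
$$

Thus $\binom N3-E\ge N(N-1)(N+1-k)/(2k)$. By (7) and (11),

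$$
T-N\mu(N)>B+2P-\frac{N\Delta}{2k},\qquad \Delta=(\rho-1)(k-1-\rho)\le\frac{(k-2)^2}4 . \tag{12}
$$

We are done if $\rho\in\{0,1,k-1\}$. For the other values we use two lower bounds.

First, delete one particle from each bad triple and each coincident pair. By Lemma 11, at most $k$ particles remain, so $B+P\ge N-k$. It therefore suffices that $2k(N-k)\ge N\Delta$. For fixed $\rho$, this is hardest at $N=k+\rho$. The cases with $k\le6$ are:

| $(k,\rho)$ | (4,2) | (5,2) | (5,3) | (6,2) | (6,3) | (6,4) |
|---|---|---|---|---|---|---|
| $2k\rho$ | 16 | 20 | 30 | 24 | 36 | 48 |
| $(k+\rho)\Delta$ | 6 | 14 | 16 | 24 | 36 | 30 |

For $k=7$ we have $\Delta\le6$, so the condition holds for $N\ge13$. It also holds for $N=8$ and $N=12$.

Second, let $k\ge8$ and $N\ge(k-1)^2$. We use the deletion argument of Spencer (1972). Keep each particle independently with probability $3k/N$, and delete one particle from each surviving bad triple. At most $k$ sites remain, each with at most two particles. Taking expectations gives $3k-(3k/N)^3B\le2k$, so $B\ge N^3/(27k^2)$. Since $N\ge k(k-2)$, this is at least $N(k-2)^2/(8k)$, and (12) applies.

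**Step 5: no regular $d$-simplex, the remaining sizes.** We are left with $k\ge8$ and $k<N<(k-1)^2$, or with $k=7$ and $N\in\{9,10,11\}$. Put $n=N-1\ge8$, and suppose that $T\le N\mu(N)$. We show that one distance dominates, and then derive a contradiction.

Apply the induction hypothesis after deleting any one particle. It shows that this particle lies in at most

$$
U:=N\mu(N)-n\mu(n)=\mu(N)+n\lfloor n/k\rfloor
$$

nonequilateral triples. We have

$$
2U\le\tfrac38n^2-\tfrac12n. \tag{13}
$$

For $k\ge8$, this follows from $2\mu(N)\le(N-k/2)^2/k\le(n-3)^2/8$. For $k=7$, it follows from the values $U=10,12,14$.

Group the other particles by their distance from particle 1. Two particles in different groups form a nonequilateral triple with particle 1. By (13), the squares of the group sizes therefore sum to more than $5n^2/8$. The largest size $D$ satisfies $D>n/2$ and $D^2+(n-D)^2>5n^2/8$, so $D>3n/4$. Let $r$ be the distance defining this group.

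Particle 1 lies in at least $\binom n2-U\ge U+n^2/8$ equilateral triples. Fewer than $n^2/32$ of them come from the other groups. Hence $r>0$, and the graph $\mathcal G$ of all pairs at distance $r$ has more than $U+3n^2/32$ edges.

Let $D_i$ be the degree of particle $i$ in $\mathcal G$. Every edge not contained in the closed neighborhood of $i$ forms a nonequilateral triple with $i$. Thus $\binom{D_i+1}2>3n^2/32$.

Put $p=k-1$ and $\alpha=\lfloor N/p\rfloor$. In all our cases, $1\le\alpha<p$ and $\alpha\le N/7\le9n/56$. It follows that $\binom{2\alpha}2<3n^2/32$, and so $D_i\ge2\alpha$ for every $i$.

Set $s_i=N-D_i\in[1,N-2\alpha]$ and $f(s)=\frac12(s-1)(N-s)$. Triples containing one or two edges of $\mathcal G$ are not equilateral, and $\mathcal G$ has no clique of size $k$. Lemma 14, inequality (11) and Theorem 13 give

$$
T>\sum_if(s_i),\qquad \sum_i\frac1{s_i}\le p .
$$

Comparing coefficients shows that there are constants $C_1$ and $C_2>0$ with

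$$
2s\big(f(s)-C_1+C_2/s\big)=(s-\alpha)(s-\alpha-1)(N-2\alpha-s).
$$

Hence $f(s_i)\ge C_1-C_2/s_i$ for all $i$, and $f(s)=C_1-C_2/s$ at $s=\alpha$ and $s=\alpha+1$.

Let $n_1,\dots,n_p$ be a balanced partition of $N$. Then $e=N-p\alpha$ of its parts equal $\alpha+1$, and the others equal $\alpha$. We obtain

$$
T>C_1N-C_2p=\sum_{j=1}^pn_jf(n_j)=N\mu_p(N)-N\binom\alpha2-e\alpha(\alpha+1). \tag{14}
$$

Move one object from each of the $\alpha$ largest parts into a new part. This removes $\binom\alpha2+\min(e,\alpha)$ pairs within parts, net, so

$$
\mu_p(N)\ge\mu(N)+\binom\alpha2+\min(e,\alpha).
$$

Finally, $N\ge(\alpha+1)\max(e,\alpha)$, because $\alpha<p$. Therefore $N\min(e,\alpha)\ge e\alpha(\alpha+1)$, and (14) gives $T>N\mu(N)$. This contradiction completes the proof. ∎

## Appendix B. Auxiliary lemmas and theorems

**Theorem 13** (Turán, 1941; Caro, 1979; Wei, 1981). *A graph on $n$ vertices with degrees $D_i$ and no clique of size $p+1$ has at most $(1-1/p)n^2/2$ edges. It also satisfies $\sum_i(n-D_i)^{-1}\le p$.*

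**Lemma 14** (Goodman, 1959). *In a graph on $n$ vertices with degrees $D_i$, the number of triples spanning exactly one or two edges is $\frac12\sum_iD_i(n-1-D_i)$.*

**Theorem 15** (Nussbaum, 1985). *Suppose $G$ is observed at $n$ equally spaced points of $[0,1]$ with independent $\mathcal N(0,\varsigma^2)$ errors. For an integer $s\ge1$, the minimax integrated squared error over $\{\int_0^1(G^{(s)})^2\le\Lambda\}$ is asymptotic to*

$$
\big((2s+1)\Lambda\big)^{\frac1{2s+1}}\Big(\frac{s\,\varsigma^2}{\pi(s+1)n}\Big)^{\frac{2s}{2s+1}} .
$$
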